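# EXTENSION OF p-STRONGLY MONOTONE OPERATORS AND APPLICATIONS TO SHARP DIMENSION-FREE ERROR BOUNDS FOR VARIATIONAL–HEMIVARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a variational–hemivariational inequality in a Hilbert space that is strongly monotone of order $p\ge2$ with modulus $\mu$. Tam, Cuong, Hien and Hieu proved that a feasible point $u$ has error at most $(\mathcal D_\kappa(u)/(\mu-\kappa/p))^{1/p}$, where $\mathcal D_\kappa$ is the regularized gap function and $0<\kappa<p\mu$. We determine how far this can be improved, uniformly in the dimension, by deterministic methods that evaluate the data at $N$ points. One evaluation yields a point with error at most $(\mathcal D_\kappa(u)/\mu)^{1/p}$, and no $N$ gives a better constant. If the residuals are bounded by $M$ on the feasible set, the best guaranteed error is asymptotic to $(M^2/((p-1)\mu^2N))^{1/(2p-2)}$ as $N\to\infty$. Both lower bounds rest on a theorem that extends $p$-strongly monotone sets without any loss in the constant.

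**Keywords:** variational–hemivariational inequality, regularized gap function, global error bound, monotone extension, lower complexity bound.

**AMS Subject Classification:** 47J20; 47H05; 49J40; 90C60

## 1. Introduction

Gap functions measure how far a point is from satisfying a variational inequality. They go back to Auslender [1], and their regularized form is due to Fukushima [4]. Yamashita and Fukushima [19] showed that, for strongly monotone problems, the regularized gap function and its Moreau–Yosida regularization control the distance to the solution. Such estimates certify the accuracy of a computed point, so their constants matter as well as their exponents.

Variational–hemivariational inequalities, which grew out of the work of Panagiotopoulos [14], contain in addition Clarke derivatives of nonsmooth potentials. Hung et al. [7] obtained gap function error bounds for them, and Han and Nashed [5] studied their well-posedness under strong monotonicity of a general order $p$. Tam, Cuong, Hien and Hieu [17] combined these two directions. They proved that the solution $u^*$ of a problem with modulus $\mu$ satisfies
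$$\|u-u^*\|^p\le\frac{\mathcal D_\kappa(u)}{\mu-\kappa/p},\qquad 0<\kappa<p\mu,\tag{1}$$
for every feasible $u$. The right-hand side uses the data at the single point $u$. It is natural to ask what more these data imply, and what can be gained from further points.

For uniformly convex minimization, the second question is understood up to constant factors [8, 13]. The usual hard instances add a power of the norm to a convex function, which loses a factor depending on $p$. Exact lower bounds can be built from interpolation theorems, as Drori and Taylor [3] did for smooth strongly convex functions. For operators of order 2, interpolation follows from Minty's theorem [10], see [16]. We know of no corresponding statement for $p>2$, although uniformly monotone operators have been studied in detail [9].

In this paper we prove such a statement and use it to answer both questions for $p\ge2$. No smaller order can occur in a nonzero space.

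- Every $p$-strongly monotone set in a Hilbert space has a maximal monotone extension with the same order and constant (Theorem 3.1).
- The constant in (1) is best possible exactly when $\kappa\le\mu$. After a correction of $u$ computed from the same data, the term $\kappa/p$ can be removed (Theorems 4.1 and 4.2).
- No fixed number of evaluations improves the resulting constant $1/\mu$. This remains true when the gap function is bounded on the whole feasible set by a fixed multiple of its initial value (Theorem 5.1).
- If the gap functions with all parameters $\kappa\ge\mu$ certify an error at most $r$ at every feasible point, then the best error guaranteed by $N$ evaluations is $(1+o(1))\,r\,((p-1)N)^{-1/(2p-2)}$ (Theorem 5.2).

The last two statements concern deterministic methods, and the dimension of the examples grows with $N$.

Section 2 states the problem and the hypotheses. Section 3 contains the extension results. The error bounds are proved in Section 4 and the lower bounds in Section 5. Section 6 concludes.

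## 2. Preliminaries

Throughout, $V\ne\{0\}$ is a real Hilbert space, identified with its dual, and $P_C$ is the projection onto a closed convex set $C$. For a locally Lipschitz function $H$, we write $H^0$ and $\partial H$ for the Clarke directional derivative and generalized gradient [2].

**Definition 2.1.** Let $m>0$. A set $S\subset V\times V$ is *$(p,m)$-monotone* if
$$\langle\xi-\xi',x-x'\rangle\ge m\|x-x'\|^p\quad\text{for all }(x,\xi),(x',\xi')\in S.$$
An operator is $(p,m)$-monotone if its graph is.

**Example 2.1.** For $p\ge2$, the operator $x\mapsto\|x\|^{p-2}x$ is $(p,2^{2-p})$-monotone. Indeed, for fixed $\|x\|$ and $\|x'\|$, the left side of the required inequality is affine in $\langle x,x'\rangle$ and the right side is convex. It therefore suffices to consider collinear vectors. For these, use $a^{p-1}-b^{p-1}\ge(a-b)^{p-1}$ and $a^{p-1}+b^{p-1}\ge2^{2-p}(a+b)^{p-1}$, where $a\ge b\ge0$.

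We work under the hypotheses of [17]. Let $V_G,V_{H_1},\dots,V_{H_q}$ be Banach spaces, $a_1,\dots,a_q>0$ and $\varphi\in V$.

$\mathbf A(C)$: The sets $C\subset V$ and $C_G\subset V_G$ are nonempty, closed and convex. The operators $\Phi\colon V\to V_G$ and $\Psi_i\colon V\to V_{H_i}$ are linear and compact, and $\Phi(C)\subset C_G$.

$\mathbf A(F)$: The operator $F\colon V\to V$ is continuous and $(p,m_F)$-monotone.

$\mathbf A(G)$: The function $G\colon C_G\times C_G\to\mathbb R$ is convex and continuous in its second argument, and for some $m_G>0$,
$$G(u_1,v_2)-G(u_1,v_1)+G(u_2,v_1)-G(u_2,v_2)\le m_G\|u_1-u_2\|^{p-1}\|v_1-v_2\|.$$

$\mathbf A(H)$: Each $H_i\colon V_{H_i}\to\mathbb R$ is locally Lipschitz, $\partial H_i$ grows at most linearly, and for some $m_{H_i}\ge0$,
$$H_i^0(v_1;v_2-v_1)+H_i^0(v_2;v_1-v_2)\le m_{H_i}\|v_1-v_2\|^p.$$

$\mathbf A(\mu)$: The *modulus* $\mu=m_F-m_G\|\Phi\|^p-\sum_{i=1}^q a_im_{H_i}\|\Psi_i\|^p$ is positive.

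For $u,v\in C$, put
$$B(u,v)=\langle F(u)-\varphi,v-u\rangle+G(\Phi u,\Phi v)-G(\Phi u,\Phi u)+\sum_{i=1}^q a_iH_i^0(\Psi_iu;\Psi_iv-\Psi_iu).$$

**Problem 2.1.** *Find $u^*\in C$ such that $B(u^*,v)\ge0$ for all $v\in C$.*

By an *instance* we mean Problem 2.1 with data satisfying these hypotheses. Every instance has a unique solution [17, Theorem 2.1]. In all our examples, $G$, $\Phi$ and $\varphi$ are zero.

The function $B(u,\cdot)$ is convex and continuous, $B(u,u)=0$, and $B(u,v)+B(v,u)\le-\mu\|u-v\|^p$. Hence
$$-B(u,u^*)\ge\mu\|u-u^*\|^p\quad\text{for all }u\in C.\tag{2}$$
For $\kappa,\rho>0$, the gap functions of [17] are
$$\mathcal D_\kappa(u)=\sup_{v\in C}\Big\{-B(u,v)-\frac\kappa p\|u-v\|^p\Big\},\qquad
\mathcal M_{\kappa,\rho}(u)=\inf_{z\in C}\big\{\mathcal D_\kappa(z)+\rho\|u-z\|^p\big\}.$$

**Remark 2.1.** The hypotheses are stated in [17] for $p>1$. The standard subdivision of a segment into $n$ equal parts turns $\mathbf A(F)$ into $\langle F(u)-F(v),u-v\rangle\ge n^{2-p}m_F\|u-v\|^p$. This cannot hold for all $n$ if $p<2$. From now on, we assume $p\ge2$.

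**Definition 2.2.** An *$N$-point method* is a deterministic rule that chooses $N$ points $x\in C$ one after another, is told the whole function $B(x,\cdot)$ after each choice, and finally returns a point $\hat u\in C$. The rule may depend on $V$, $C$, $p$, $\mu$ and the other parameters of the class of instances considered.

One evaluation thus provides $\mathcal D_\kappa(x)$ for every $\kappa$. There is no limit on the computation between evaluations.

We shall use the following identity. If $\lambda_j\ge0$, $\sum_j\lambda_j=1$ and $\bar x=\sum_j\lambda_jx_j$, then
$$\sum_j\lambda_j\langle\xi_j,x_j-\bar x\rangle=\sum_{i<j}\lambda_i\lambda_j\langle\xi_i-\xi_j,x_i-x_j\rangle.\tag{3}$$

## 3. Extension of p-strongly monotone operators

For $R\ge0$, write $|x|_R=(\|x\|^2+R^2)^{1/2}$. In Section 5, $R$ will be the length of the part of the solution that a method has not yet seen.

**Lemma 3.1.** *Let $x_0,\dots,x_n\in V$, let $\lambda_0,\dots,\lambda_n\ge0$ have sum 1, and let $\bar x=\sum_j\lambda_jx_j$. For every $R\ge0$,*
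$$\lambda_0|x_0-\bar x|_R^p+\sum_{j\ge1}\lambda_j\|x_j-\bar x\|^p
\le\lambda_0^2R^p+\sum_{j\ge1}\lambda_0\lambda_j|x_0-x_j|_R^p+\sum_{1\le i<j}\lambda_i\lambda_j\|x_i-x_j\|^p.\tag{4}$$

*Proof.* Let $I=\{(0,0)\}\cup\{(i,j):0\le i<j\le n\}$. Consider families $w=(w_{ij})_{(i,j)\in I}$ with $w_{ij}=(f_{ij},t_{ij})$ in the Hilbert space $V\times\mathbb R$. Put $f_{ji}=-f_{ij}$ for $i<j$, and $g_i=\sum_{j\ne i}\lambda_jf_{ij}$. Define a linear map $\Lambda$ by
$$(\Lambda w)_0=\Big(g_0,\sum_{j\ge0}\lambda_jt_{0j}\Big),\qquad(\Lambda w)_i=(g_i,0)\quad(i\ge1).$$
Each $(\Lambda w)_i$ is a convex combination of vectors of norm at most $\max_I\|w_{ij}\|$. For $i=0$, these vectors are $(0,t_{00}),w_{01},\dots,w_{0n}$. Hence
$$\max_i\|(\Lambda w)_i\|\le\max_I\|w_{ij}\|.\tag{5}$$

Next, antisymmetry and (3) give
$$\sum_i\lambda_i\|g_i\|^2=\sum_{i<j}\lambda_i\lambda_j\langle f_{ij},g_i-g_j\rangle,\qquad
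\sum_{i<j}\lambda_i\lambda_j\|g_i-g_j\|^2\le\sum_i\lambda_i\|g_i\|^2.$$
By the Cauchy–Schwarz inequality, $\sum_i\lambda_i\|g_i\|^2\le\sum_{i<j}\lambda_i\lambda_j\|f_{ij}\|^2$. Also, $\lambda_0(\sum_j\lambda_jt_{0j})^2\le\sum_j\lambda_0\lambda_jt_{0j}^2$. Adding these, we get
$$\sum_i\lambda_i\|(\Lambda w)_i\|^2\le\sum_I\lambda_i\lambda_j\|w_{ij}\|^2.\tag{6}$$

For $s>0$, write $w=w'+w''$, where $w''_{ij}$ is the projection of $w_{ij}$ onto the ball of radius $s$. Then $\|w'_{ij}\|=(\|w_{ij}\|-s)_+$. Applying (5) to $w''$ and (6) to $w'$ yields
$$\sum_i\lambda_i\big(\|(\Lambda w)_i\|-s\big)_+^2\le\sum_I\lambda_i\lambda_j\big(\|w_{ij}\|-s\big)_+^2.$$
For $p>2$, the integral $\int_0^\infty(t-s)_+^2s^{p-3}\,ds$ is a positive constant times $t^p$. Thus (6) also holds with exponent $p$ in place of 2.

Finally, take $f_{ij}=x_i-x_j$, $t_{0j}=R$ for all $j\ge0$, and $t_{ij}=0$ for $i\ge1$. Then $g_i=x_i-\bar x$, and we obtain (4). □

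**Theorem 3.1.** *Let $p\ge2$. Every $(p,m)$-monotone set $S\subset V\times V$ is contained in a set that is both $(p,m)$-monotone and maximal monotone.*

*Proof.* By Zorn's lemma, $S$ is contained in a set $T$ that is maximal among $(p,m)$-monotone sets. Fix $w\in V$. For $(x,\xi)\in T$, put
$$\psi_{x,\xi}(y)=\langle\xi-(w-y),x-y\rangle-m\|x-y\|^p.$$
This function is concave and continuous, and tends to $-\infty$ as $\|y\|\to\infty$. Its superlevel sets are therefore weakly compact.

Take finitely many pairs $(x_j,\xi_j)\in T$ and convex weights $\lambda_j$. By (3) and Lemma 3.1 with $R=0$,
$$\sum_j\lambda_j\psi_{x_j,\xi_j}(\bar x)\ge m\sum_{i<j}\lambda_i\lambda_j\|x_i-x_j\|^p-m\sum_j\lambda_j\|x_j-\bar x\|^p\ge0.$$
The minimax theorem gives $\sup_y\min_j\psi_{x_j,\xi_j}(y)\ge0$, and the supremum is attained. By weak compactness, some $y$ satisfies $\psi_{x,\xi}(y)\ge0$ for all $(x,\xi)\in T$. The maximality of $T$ then implies $(y,w-y)\in T$.

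Thus $\mathrm{Id}+T$ is surjective, and $T$ is maximal monotone by Minty's theorem [10]. □

Hypothesis $\mathbf A(F)$ requires a continuous operator, and we shall also need a bound on its norm. For $\ell,M>0$, put
$$\Sigma(\ell,M)=\{(z,Mz/\ell):\|z\|=\ell\}.$$

**Theorem 3.2.** *Let $\dim V<\infty$ and $0<\mu<m$. Let $S$ be a finite set of pairs $(x,\xi)$ whose first entries are distinct and have norm less than $\ell$. Suppose that $S\cup\Sigma(\ell,M)$ is $(p,m)$-monotone. Then there is a $(p,\mu)$-monotone operator $F\colon V\to V$ of class $C^\infty$ such that*

(a) *$F(x+h)=\xi+\mu h$ for all $(x,\xi)\in S$ and all sufficiently small $h$;*

(b) *$\|F(x)\|\le M$ whenever $\|x\|\le\ell/2$.*

*Proof.* For $0<\eta\le1/2$, replace each $(x,\xi)\in S$ by the patch $\{(x+h,\xi+\mu h):\|h\|\le\eta\}$. Each patch is $(p,\mu)$-monotone, because $t^2\ge t^p$ on $[0,1]$. Between two different pairs of $S$, or between $S$ and the compact set $\Sigma(\ell,M)$, the inequality with constant $\mu$ is strict. Hence, for small $\eta$, the union $S'$ of the patches and $\Sigma(\ell,M)$ is $(p,\mu)$-monotone. We also take $\eta$ so small that the domains of the patches are disjoint and lie in the open ball of radius $\ell$.

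Add to $S'$ the pairs $(z,\beta\|z\|^{p-2}z)$ with $\|z\|\ge2\ell$. For such $z$ and $(x,\xi)\in S'$,
$$\langle\beta\|z\|^{p-2}z-\xi,z-x\rangle\ge\tfrac12\beta\|z\|^p-2\|\xi\|\|z\|,\qquad\|z-x\|\le2\|z\|.$$
Since $S'$ is bounded, these estimates and Example 2.1 show that the enlarged set is $(p,\mu)$-monotone for large $\beta$. Let $T$ be its extension from Theorem 3.1.

In finite dimensions, the domain of a maximal monotone operator contains the interior of its convex hull. On that interior the operator is locally bounded, and at almost every point it is single-valued and continuous [15, Chapter 12]. Hence $T$ has domain $V$ and has a locally bounded measurable selection $A$ that agrees with the patches.

If $\|x\|<\ell$ and $A(x)\ne0$, choose $t>0$ such that $z=x+tA(x)$ has norm $\ell$. Monotonicity gives $\langle Mz/\ell-A(x),A(x)\rangle\ge0$, so $\|A(x)\|\le M$.

Let $F$ be the convolution of $A$ with an even smooth probability density supported in a ball about 0 of radius less than $\min\{\eta,\ell\}/2$. As an average of translates of $A$, it is $(p,\mu)$-monotone. It satisfies (a) and (b) by construction. □

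**Remark 3.1.** (i) For $p=2$, Theorem 3.1 follows by extending the monotone set $\{(x,\xi-mx):(x,\xi)\in S\}$, see [16]. For $p>2$, subtracting the model operator $2^{p-2}m\|x\|^{p-2}x$ can destroy monotonicity, so this reduction is not available.

(ii) The case $R=0$ of Lemma 3.1 is a known moment inequality, proved by interpolation between $L^2$ and $L^\infty$, see [12, 18]. Deriving an extension theorem from an averaged inequality is the method of Minty [11]. The version with $R>0$, including the coefficient $\lambda_0^2$, is what we need for Theorem 5.2.

## 4. Global error bounds with best constants

We first find the best constants in the two error bounds of [17]. Put
$$c_\kappa=\max_{0\le t\le1}\Big(\mu t-\frac\kappa pt^p\Big)=
\begin{cases}\mu-\kappa/p,&\kappa\le\mu,\\[2pt](1-1/p)\,\mu\,(\mu/\kappa)^{1/(p-1)},&\kappa\ge\mu.\end{cases}$$

**Theorem 4.1.** *For every instance, all $\kappa,\rho>0$ and all $u\in C$,*
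$$\|u-u^*\|^p\le\frac{\mathcal D_\kappa(u)}{c_\kappa},\qquad
\|u-u^*\|^p\le\Big(c_\kappa^{-\frac1{p-1}}+\rho^{-\frac1{p-1}}\Big)^{p-1}\mathcal M_{\kappa,\rho}(u).\tag{7}$$
*Neither constant can be improved, even for $V=\mathbb R$.*

*Proof.* Let $v=u+t(u^*-u)$ with $0\le t\le1$. Convexity and (2) give $-B(u,v)\ge t\mu\|u-u^*\|^p$, which proves the first bound. By Hölder's inequality, for every $z\in C$,
$$\|u-u^*\|^p\le\Big(c_\kappa^{-\frac1{p-1}}+\rho^{-\frac1{p-1}}\Big)^{p-1}\big(c_\kappa\|z-u^*\|^p+\rho\|u-z\|^p\big).$$
The second bound follows from this and the first bound at $z$.

For sharpness, take $C=[0,\infty)$, $H_i=0$ and
$$F(u)=\frac\mu2\big(1+|2u-1|^{p-2}(2u-1)\big).$$
This operator is $(p,\mu)$-monotone by Example 2.1. Since $F(0)=0$ and $F(1)=\mu$, we have $u^*=0$ and $\mathcal D_\kappa(1)=c_\kappa$. With $s=(c_\kappa/\rho)^{1/(p-1)}$, we also have $\mathcal M_{\kappa,\rho}(1+s)\le c_\kappa+\rho s^p=c_\kappa(1+s)$. The two bounds are thus equalities at $u=1$ and $u=1+s$, respectively. □

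The data at $u$ give a better bound if we are allowed to move the point.

**Theorem 4.2.** *Let $0<\kappa\le p\mu$ and $u\in C$. There is a 1-point method, with its evaluation at $u$, whose output on every instance satisfies*
$$\|\hat u-u^*\|^p\le\frac{\mathcal D_\kappa(u)}\mu.\tag{8}$$

*Proof.* Write $D=\mathcal D_\kappa(u)$. The function maximized in the definition of $D$ is continuous and strictly concave, and tends to $-\infty$ at infinity. It has a unique maximizer $y=u+se$, where $s\ge0$ and $\|e\|=1$. The optimality condition is
$$-B(u,v)\le-B(u,y)+\kappa s^{p-1}\langle e,v-y\rangle\quad\text{for all }v\in C.$$
Its right side equals $\mu\,l(\langle v-u,e\rangle)$, where
$$l(t)=\frac D\mu+\frac\kappa{p\mu}\big(s^p+ps^{p-1}(t-s)\big)\le\frac D\mu+|t|^p.$$
The last inequality uses the convexity of $|t|^p$ and $\kappa\le p\mu$.

Let $J=\{t:l(t)\ge0\}$, a closed interval containing $s$, and let $\psi(t)=l(t)^{2/p}-t^2$ on $J$. Since $2/p\le1$, we have $\psi\le(D/\mu)^{2/p}$. Moreover, $l^{2/p}$ is concave. Hence $\psi$ has a unique maximizer $\theta$, and
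$$\psi(t)+(t-\theta)^2\le\psi(\theta)\quad\text{for all }t\in J.$$

Put $\hat u=P_C(u+\theta e)$. This point is determined by $B(u,\cdot)$. For $t=\langle u^*-u,e\rangle$, inequality (2) gives $\|u^*-u\|^p\le l(t)$. Therefore $t\in J$, and
$$\|\hat u-u^*\|^2\le\|u^*-u\|^2-t^2+(t-\theta)^2\le\psi(\theta)\le(D/\mu)^{2/p}.$$
This proves (8). □

**Remark 4.1.** By Theorem 4.1, the constant of [17, Theorem 4.1] is optimal for $\kappa\le\mu$ and not for $\mu<\kappa<p\mu$. The second constant in (7) replaces $2^{p-1}/\min\{\mu-\kappa/p,\rho\}$ in [17, Theorem 4.2]. For strongly monotone variational inequalities with $p=2$, related error bounds without Lipschitz continuity appear in [6, 19].

## 5. Applications to lower bounds

We first show that further evaluations cannot improve (8).

**Theorem 5.1.** *Let $p\ge2$, $\mu>0$, $N\ge1$ and $0<\varepsilon<1$. For all sufficiently large $n$, the following holds with $V=\mathbb R^n$ and $C=[-n^{-1/2},n^{-1/2}]^n$. For every $N$-point method there is an instance with modulus $\mu$ such that*
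$$\|\hat u-u^*\|\ge1-\varepsilon,$$
*while, for all $\kappa>0$,*
$$\mathcal D_\kappa(0)\le(1+\varepsilon)\mu,\qquad\sup_{u\in C}\mathcal D_\kappa(u)\le5p4^p\mu.$$
*Consequently, for no $N$ can the factor $1/\mu$ in (8) be replaced by a smaller one that is independent of the dimension.*

*Proof.* By scaling the data, we may assume $\mu=1$. Put
$$m=1+\frac\varepsilon2,\quad\gamma=1+\varepsilon,\quad K=p4^p,\quad\tau=\frac\varepsilon{8K},\quad L=\gamma(1-\tau)\sqrt n.$$
Take $n\ge2$ so large that $(2n)^{N+1}\exp(-n\tau^2/2)<1$. Let $e_1,\dots,e_n$ be the standard basis. Note that $C$ lies in the unit ball.

*Step 1: choice of the solution.* Consider all runs of the method in which the answer at each point $x$ is one of the $2n$ functions
$$w\mapsto\langle Kx\pm Le_j,w-x\rangle.\tag{9}$$
Let $X$ consist of 0 and all evaluation points and outputs of these runs. Then $X$ has at most $(2n)^{N+1}$ elements.

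Choose $b_1,\dots,b_n\in(0,n^{-1/2}]$ with sum $(1-\tau)\sqrt n$ such that
$$b_i-b_j\ne\pm x_i\pm x_j\quad\text{for all }x\in X,\ i\ne j.\tag{10}$$
This is possible because (10) removes only finitely many proper affine subspaces of the hyperplane $\sum_jb_j=(1-\tau)\sqrt n$.

For independent uniform signs $\sigma_j$, let $v=\sum_j\sigma_jb_je_j$. Then $v\in C$ and $1-\tau\le\|v\|\le1$. For $x\in X$ we have $\sum_jb_j^2x_j^2\le1/n$, so Hoeffding's inequality bounds the probability of $\langle x,v\rangle>\tau$ by $\exp(-n\tau^2/2)$. We can therefore fix signs for which $\langle x,v\rangle\le\tau$ on all of $X$. It follows that
$$\|x-v\|^2\ge1-4\tau\quad\text{for all }x\in X.\tag{11}$$

*Step 2: the operator.* Let $S=\{(x,Kx):x\in X\}\cup\{(v,\gamma v)\}$. We claim that $S\cup\Sigma(2,2K)$ is $(p,m)$-monotone. Apart from $(v,\gamma v)$, all its pairs have the form $(x,Kx)$ with $\|x\|\le2$. The required inequality holds between them because $K\ge m4^{p-2}$.

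For such a pair, put $d=\|x-v\|\le3$. Then
$$\langle Kx-\gamma v,x-v\rangle=\gamma d^2+(K-\gamma)\langle x,x-v\rangle\ge\gamma d^2+\frac{K-\gamma}2(d^2-1).$$
If $d\ge1$, the right side is at least $md^p$, since
$$m(d^p-d^2)\le p3^{p-2}(d^2-1)\le\frac{K-\gamma}2(d^2-1).$$
If $d<1$, then $x\in X$. By (11), the right side is at least $\gamma d^2-\varepsilon/4\ge md^2\ge md^p$. This proves the claim.

Theorem 3.2 now gives a smooth $(p,1)$-monotone operator $F$ with $F(x)=Kx$ on $X$, $F(v)=\gamma v$, and $\|F\|\le2K$ on $C$.

*Step 3: the instance.* Take $q=1$, $a_1=1$, $\Psi_1=\mathrm{Id}$ and
$$H_1(x)=L\max_j(b_j-\sigma_jx_j).$$
This function is convex and Lipschitz, so $\mathbf A(H)$ holds with $m_{H_1}=0$. All its affine pieces are active at $v$. Averaging their gradients with weights proportional to $b_j$ gives $-\gamma v\in\partial H_1(v)$. Hence $u^*=v$.

By (10), exactly one piece is active at each $x\in X$, so $B(x,\cdot)$ has the form (9). By induction, all evaluation points and the output of the method on this instance lie in $X$. Then (11) gives $\|\hat u-u^*\|\ge1-\varepsilon$.

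Finally, $F(0)=0$ and $|H_1^0(u;h)|\le L\max_j|h_j|$. Thus, for $u,w\in C$,
$$-B(0,w)\le\gamma,\qquad-B(u,w)\le4K+2\gamma\le5K.$$
These inequalities give the bounds on $\mathcal D_\kappa$. □

Further evaluations do help if the gap functions are controlled uniformly as $\kappa\to\infty$. For $r>0$, consider the following hypothesis.

$\mathbf A(r)$: $\mathcal D_\kappa(u)\le c_\kappa r^p$ for all $u\in C$ and all $\kappa\ge\mu$.

It says that the first bound in (7) certifies an error at most $r$ for each of these parameters. With $M=\mu r^{p-1}$, it is equivalent to the residual bound
$$-B(u,v)\le M\|u-v\|\quad\text{for all }u,v\in C.\tag{12}$$
Indeed, $c_\kappa r^p=\max_{t\ge0}(Mt-\kappa t^p/p)$ for $\kappa\ge\mu$, so (12) implies $\mathbf A(r)$. Conversely, the choice $\kappa=M\|u-v\|^{1-p}$ gives (12) when $0<\|u-v\|\le r$, and the convexity of $B(u,\cdot)$ extends it to all $v$. For a variational inequality, (12) holds whenever $\|F-\varphi\|\le M$ on $C$.

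**Lemma 5.1.** *Let $0<t_0<1$ and $t_{k+1}=t_k-t_k^p$. Then $t_N\le((p-1)N)^{-1/(p-1)}$ for $N\ge1$, and the ratio of the two sides tends to 1.*

*Proof.* The sequence is positive and decreases to 0. With $s=t_k^{p-1}$,
$$t_{k+1}^{1-p}-t_k^{1-p}=\frac{(1-s)^{1-p}-1}s.$$
This is at least $p-1$ and tends to $p-1$. Summing over $k$ proves both statements. □

**Theorem 5.2.** *Let $p\ge2$ and $\mu,r>0$, and put*
$$E_N=r\,\big((p-1)N\big)^{-\frac1{2p-2}}.$$

(a) *For all $V$, $C$ and $N\ge1$, there is an $N$-point method with $\|\hat u-u^*\|\le E_N$ on every instance with modulus $\mu$ that satisfies $\mathbf A(r)$.*

(b) *For every $\varepsilon>0$ there are $R_0>0$ and $N_0$ with the following property. Let $N\ge N_0$, let $V=\mathbb R^n$ with $n\ge2N+3$, and let $C$ be the closed ball of radius $R_0$ about 0. For every $N$-point method there is an instance with modulus $\mu$, satisfying $\mathbf A(r)$, for which*
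$$\|\hat u-u^*\|\ge(1-\varepsilon)E_N.$$
*This instance is a variational inequality with an operator of class $C^\infty$.*

*Proof.* Let $M=\mu r^{p-1}$.

(a) By (12), each $u\in C$ minimizes $B(u,\cdot)+M\|\cdot-u\|$ on $C$. The sum rule for convex subdifferentials gives a vector $\xi$ with $\|\xi\|\le M$ and $B(u,v)\ge\langle\xi,v-u\rangle$ for all $v\in C$. Let $\xi(u)$ be the vector of least norm with these properties. It is determined by $B(u,\cdot)$, and (2) gives $\langle\xi(u),u-u^*\rangle\ge\mu\|u-u^*\|^p$.

Take the sequence of Lemma 5.1 with $t_0=p^{-1/(p-1)}$. Starting from any $u_0\in C$, define
$$u_{k+1}=P_C\Big(u_k-\frac rM\,t_k^{p/2}\,\xi(u_k)\Big).$$
The numbers $s_k=\|u_k-u^*\|^2/r^2$ satisfy $s_{k+1}\le\phi_k(s_k)$, where
$$\phi_k(s)=s-2t_k^{p/2}s^{p/2}+t_k^p.$$
This function is concave, $\phi_k(t_k)=t_{k+1}$, and $\phi_k'(t_k)=1-pt_k^{p-1}\ge0$. The derivative vanishes for $k=0$, so $s_1\le t_1$. By induction, $s_N\le t_N$. Lemma 5.1 gives the assertion with $\hat u=u_N$.

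(b) *Step 1: parameters.* Fix $0<\eta<1/3$, and put $m=(1+\eta)\mu$ and $M_1=(1-2\eta)M$. Define $\ell>0$ by $m(2\ell)^p=\eta M\ell$, and let $R_0=\eta\ell$. The set $\Sigma=\Sigma(\ell,M)$ is $(p,m)$-monotone, since $M/\ell\ge m(2\ell)^{p-2}$.

Suppose that $\|y\|^2+R^2=R_0^2$ and $(z,\zeta)\in\Sigma$. Then $|z-y|_R\le2\ell$ and $\langle\zeta,z-y\rangle\ge(1-\eta)M\ell$. Hence
$$\langle\zeta,z-y\rangle\ge m|z-y|_R^p+M_1\ell.\tag{13}$$

Define
$$\delta_k=\frac{mR_k^p}{M_1},\qquad R_{k+1}=(R_k^2-\delta_k^2)^{1/2}.$$
The numbers $t_k=(m/M_1)^{2/(p-1)}R_k^2$ satisfy $t_{k+1}=t_k-t_k^p$. Also $t_0<1$, because $mR_0^{p-1}\le\eta M<M_1$. Thus all $R_k$ are well defined and positive, and Lemma 5.1 gives
$$\lim_{N\to\infty}\frac{R_N}{E_N}=\Big(\frac{1-2\eta}{1+\eta}\Big)^{1/(p-1)}.$$
Choose $\eta$ so that this limit exceeds $1-\varepsilon$. It remains to construct an instance with $\|\hat u-u^*\|\ge R_N$.

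*Step 2: answering the method.* We answer each evaluation point $x$ by a function $\langle\xi,\cdot-x\rangle$. Let $S_k$ be the set of pairs $(x,\xi)$ produced by the first $k$ evaluations. We construct the answers and points $y_k$, starting from $S_0=\emptyset$ and $y_0=0$, so that

1. $\|y_k\|^2+R_k^2=R_0^2$;
2. $S_k\cup\Sigma$ is $(p,m)$-monotone;
3. $\langle\xi,x-y_k\rangle\ge m|x-y_k|_{R_k}^p$ for all $(x,\xi)\in S_k$.

Suppose that $k<N$ and the next evaluation point is $x\in C$. Choose a unit vector $e$ orthogonal to $x$, to $y_k$, and to both entries of every pair in $S_k$. Put $y_{k+1}=y_k+\delta_ke$, and abbreviate $y=y_{k+1}$ and $R=R_{k+1}$. Condition 1 is preserved. For the old pairs, neither side of condition 3 changes.

If $x$ has occurred before, repeat the earlier answer. Otherwise, we need a vector $\xi$ satisfying
$$\begin{aligned}
\langle\xi,y-x\rangle&\le-m|y-x|_R^p,\\
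\langle\xi,x'-x\rangle&\le\langle\xi',x'-x\rangle-m\|x'-x\|^p\quad\text{for all }(x',\xi')\in S_k\cup\Sigma.
\end{aligned}\tag{14}$$
The point $x$ is interior to the convex hull of finitely many points of norm $\ell$. The corresponding inequalities confine $\xi$ to a compact set, so it suffices to solve each finite subsystem of (14).

By Farkas' lemma, we have to verify the following. Let $(x_0,\xi_0)=(y,0)$, let $(x_j,\xi_j)$, $j\ge1$, be finitely many pairs in $S_k\cup\Sigma$, and let $\lambda_j$ be convex weights with $\sum_{j\ge0}\lambda_jx_j=x$. Then we must show that
$$\sum_{j\ge0}\lambda_j\langle\xi_j,x_j-x\rangle\ge m\Big(\lambda_0|x_0-x|_R^p+\sum_{j\ge1}\lambda_j\|x_j-x\|^p\Big).\tag{15}$$
Let $\omega$ be the total weight of the pairs from $\Sigma$. By (3), (13) and conditions 2 and 3, the left side of (15) is at least
$$m\sum_{j\ge1}\lambda_0\lambda_j|x_0-x_j|_R^p+m\sum_{1\le i<j}\lambda_i\lambda_j\|x_i-x_j\|^p+\lambda_0\,\omega M_1\ell.$$
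Taking the inner product of $x=\sum_j\lambda_jx_j$ with $e$ gives $0\ge\lambda_0\delta_k-\omega\ell$. Therefore
$$\lambda_0\,\omega M_1\ell\ge\lambda_0^2M_1\delta_k=m\lambda_0^2R_k^p\ge m\lambda_0^2R^p.$$
Now (15) follows from Lemma 3.1. Hence (14) has a solution $\xi$, and $S_{k+1}=S_k\cup\{(x,\xi)\}$ has the required properties.

*Step 3: the instance.* After $N$ answers, the method returns $\hat u$. Since $n\ge2N+3$, there is a unit vector $e$ orthogonal to $\hat u$, to $y_N$, and to both entries of every pair in $S_N$. Put $u^*=y_N+R_Ne$. Then $\|u^*\|=R_0$, the point $u^*$ is not an evaluation point, and $\|\hat u-u^*\|\ge R_N$.

For $(x,\xi)\in S_N$, condition 3 reads $\langle\xi,x-u^*\rangle\ge m\|x-u^*\|^p$. Together with condition 2, and with (13) for $y=u^*$ and $R=0$, this shows that $S_N\cup\{(u^*,0)\}\cup\Sigma$ is $(p,m)$-monotone.

Theorem 3.2 provides a smooth $(p,\mu)$-monotone operator $F$ that reproduces all the answers, vanishes at $u^*$, and has norm at most $M$ on $C$. With $H_i=0$, it defines an instance that satisfies $\mathbf A(r)$ and has solution $u^*$. On this instance the method returns $\hat u$. □

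**Remark 5.1.** (i) Maxima of signed coordinates on a cube, and answers that hide the solution in unexplored directions, are ideas of Nemirovski and Yudin [13]. Theorem 5.2(a) is the usual analysis of the projected subgradient method with tuned steps. The exponent of $N$ corresponds to the known rate for Lipschitz uniformly convex functions [8, 13]. The contribution of Theorems 5.1 and 5.2(b) is that the lower bounds match the constants for every $p\ge2$.

(ii) By Theorem 3.2(a), the operator in Theorem 5.2(b) is affine with derivative $\mu\,\mathrm{Id}$ near every evaluation point. The lower bound therefore also holds for methods that are told all derivatives of $F$ at these points.

## 6. Conclusions

For $p\ge2$, a $p$-strongly monotone set in a Hilbert space extends with no loss in its constant (Theorem 3.1). We used this to find the dimension-free limits of the error bounds of [17] for deterministic methods. At a given point, the best constants are those of Theorem 4.1. For $\kappa\le p\mu$, a correction based on one evaluation attains the constant $1/\mu$, and no fixed number of evaluations does better (Theorems 4.2 and 5.1). Under the residual bound (12), $N$ evaluations reduce the certified error $r$ by the asymptotically optimal factor $((p-1)N)^{-1/(2p-2)}$ (Theorem 5.2). We have not treated randomized methods or the best constants under a prescribed Lipschitz bound on $F$.
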